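# What the Optimal Bandwidth Allocation Reveals about a Delay Tolerant Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this report we consider a Service Provider (SP) that injects content updates in a Delay Tolerant Network (DTN) with Poisson meetings, and splits its bandwidth budget optimally among the $M$ nodes. Masiero and Neglia let the nodes compute this allocation, partly so that their meeting rates can stay private. We ask what the allocation itself discloses. For their two-hop model with threshold utility, we give a complete answer when the SP knows the exact allocation on an interval of sufficiently large budgets. If all the nodes have the same multiset of meeting rates, the SP learns only this fact. Otherwise it learns exactly the partition computed by colour refinement and the multisets of rates between its classes. For $M\ge3$, almost every network is determined by $\lceil M/2\rceil+1$ generic large budgets, whereas fewer than $M/2$ fixed budgets cannot separate the networks of any open set. Finally, for $M\ge 3$, an interval of large budgets determines almost every network also under flooding and with unknown utility weights.

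**Key-words:** delay tolerant networks, distributed optimization, privacy, identifiability, colour refinement

## 1 Introduction

When a dynamic content is disseminated over a DTN, its freshness depends on how the SP shares its bandwidth among the nodes, and the best share depends on how often the nodes meet. The authors of [2] show that finding it is a convex problem. In [1], the problem is solved by the nodes themselves through a distributed sub-gradient method, and the SP just collects the outcome. One of the reasons given for this design is that nodes may wish to hide their meetings and their utilities from the SP.

However, any method that delivers the optimal allocation discloses at least this allocation. As the available bandwidth changes, the SP observes points of a curve, the one plotted in Fig. 4 of [1]. It is then natural to ask how much of the contact network can be read from this curve. To the best of our knowledge, this question has not been considered.

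Earlier work on privacy, such as [3], studies what can be reconstructed from the iterates of a gradient method. Here only the optimum is observed, as in inverse optimization [4]. The closest results concern colour refinement, also known as the one-dimensional Weisfeiler–Leman algorithm. The authors of [5] show that a linear program can be reduced along an equitable partition, and the same idea bounds from above what the SP can learn. Matching lower bounds are known for message-passing neural networks with scalar features and suitably chosen weights [6, 7], and [8] relates the case of rational weights to Schanuel's conjecture. The constructions in [6, 7] simulate one refinement round per layer. Our problem has neither layers nor weights to choose, its solution is only implicitly defined, and the unknown rates range over a continuum. General results on analytic models [9] bound the number of experiments by twice the number of parameters plus one, here of order $M^2$, but they do not tell which parameters can be distinguished.

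As a first contribution, we characterize the pairs of networks that have the same optimal allocations on an interval of large budgets, in the two-hop model of [1]. Apart from the regular networks, which are all indistinguishable, they are exactly the pairs for which colour refinement gives the same classes and the same multisets of rates. Second, we show that about $M/2$ generic large budgets determine almost every network, which matches the dimension count up to one budget. Third, we extend the identification of almost every network to flooding and to private utility weights. Our main tool is Ax's theorem on exponentials of analytic functions [10]. All the results concern identifiability from exact allocations; we do not provide an efficient reconstruction algorithm.

The report is organized as follows. Sec. 2 reviews the model and Sec. 3 states the characterization, which is proved in Secs. 4 and 5. Sec. 6 deals with finitely many budgets and Sec. 7 with more general protocols. Sec. 8 concludes.

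## 2 Content Dissemination Problem's Overview

A *network* on $M\ge2$ labelled nodes is a symmetric matrix $\lambda$ with non-negative entries and zero diagonal. Nodes $i$ and $j$ meet at rate $\lambda_{ij}$, and the SP sends updates to node $i$ at rate $x_i$, according to independent Poisson processes. We write $\Lambda_i=\sum_j\lambda_{ij}$ and $\Lambda^*=\max_i\Lambda_i$. The content is useful until its age exceeds a known threshold, which we take as the time unit.

If updates travel at most two hops, then by [1, eq. (13)] node $i$ has utility $1-P_i(x)$, where

$$P_i(x)=e^{-x_i}\prod_j h(x_j,\lambda_{ij}),\qquad h(s,\ell)=\frac{se^{-\ell}-\ell e^{-s}}{s-\ell}=e^{-\ell}\Big(1+\ell\int_0^1e^{-(s-\ell)y}dy\Big).\tag{1}$$

**Problem 1 (Optimal Allocation).** Given a budget $\mu>0$, minimize $C(x)=\sum_iP_i(x)$ subject to $x\ge0$ and $\sum_ix_i\le\mu$.

Let $r=-\partial_s\log h\ge0$. The whole budget is used, and the optimality conditions require that, for some $\nu>0$,

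$$-\partial_iC=P_i+\sum_jr(x_i,\lambda_{ij})P_j\le\nu,\quad\text{with equality if }x_i>0.\tag{2}$$

We define $\mu_0(\lambda)=M(2\Lambda^*+1)$. The following lemma is proved in Appendix A.

**Lemma 1.** Problem 1 has a unique solution $x(\mu)=x(\mu;\lambda)$. It is continuous in $(\mu,\lambda)$, and analytic wherever all its coordinates are positive. This is the case for $\mu>\mu_0(\lambda)$. As $\mu\to\infty$, every $x_i\to\infty$ and $\nu\to0$.

**Definition 1 (Profile).** A partition of the nodes is *equitable* if, for any two classes $I,K$, possibly equal, the multiset $\{\lambda_{ik}:k\in K\}$ is the same for all $i\in I$. We call this multiset the *block* $(I,K)$. The classes of the coarsest equitable partition are the *colour classes*. The colour classes, together with their blocks, form the *profile* of the network. A network is *regular* if it has a single colour class.

Colour refinement finds the colour classes by starting from a single class and splitting classes according to these multisets until nothing changes. The next lemma is the usual symmetry reduction; see [5] for linear programs.

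**Lemma 2.** For every $\mu$, the vector $x(\mu)$ is constant on colour classes and depends on the network only through its profile.

*Proof.* If $x$ is constant on classes, then by (1) and (2) so are $P_i$ and $\partial_iC$, and they depend only on $x$ and on the profile. Minimize $C$ over such feasible vectors. The optimality condition for class $I$ is (2) multiplied by $|I|$, so this minimizer solves Problem 1. ∎

## 3 What the Service Provider Learns

Our main result states that Lemma 2 accounts for everything that is hidden from the SP.

**Proposition 1 (Disclosure).** Let $\lambda$ be any network. Let $\mathcal M\subset(\mu_0(\lambda),\infty)$ be a set of budgets with an accumulation point in this open interval.

(a) Two nodes receive the same rate for all $\mu\in\mathcal M$ if and only if they are in the same colour class.

(b) A network $\lambda'$ satisfies $x(\mu;\lambda')=x(\mu;\lambda)$ for all $\mu\in\mathcal M$ if and only if $\lambda$ and $\lambda'$ are both regular or have the same profile.

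We illustrate this with a toy example in which all the positive rates equal 1. A hexagon, two disjoint triangles and the complete graph on six nodes are regular, so they all receive the uniform allocation. Now add to each of them a seventh node that meets everybody. The first two networks have the same profile and remain indistinguishable. The third one is still regular, and it can now be told apart from the other two.

**Corollary 1 (Individual Rates).** If $\lambda$ is not regular, the allocations on $\mathcal M$ determine $\lambda_{ij}$, $i\ne j$, if and only if all the pairs of distinct nodes with the colours of $i$ and $j$ meet at the same rate. In particular, they determine the whole network if its colour classes are singletons.

*Proof.* A rate common to all these pairs can be read from the profile. Otherwise, a permutation of the nodes within their colour classes changes $\lambda_{ij}$ and preserves the profile. ∎

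**Corollary 2 (One Budget).** For any countable family of networks, there is a countable set of exceptional budgets with the following property. If $\lambda,\lambda'$ are in the family and have the same allocation at one non-exceptional budget $\mu>\mu_0(\lambda)$, then they are both regular or have the same profile.

*Proof.* For any other pair, the budgets $\mu>\mu_0(\lambda)$ with equal allocations form a discrete set, by Proposition 1. As in [7], we discard the countable union of these sets. ∎

For example, consider all the graphs on $M$ nodes with a given common rate on their edges. All but a vanishing fraction of them, as $M\to\infty$, have singleton colour classes [11]. Each of these is singled out within the family by one allocation vector.

The difficulty in proving Proposition 1 is that the optimality conditions are only known to hold along a curve. We show in Sec. 4 that algebraic identities valid along this curve remain valid when the rates of the different colour classes are treated as independent variables. In Sec. 5 we recover the profile from the resulting rational functions.

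## 4 Relations among the Optimal Rates

We first write (2) in rational form. Set

$$z_i=e^{-x_i},\qquad u_i=1/x_i,\qquad w_i=u_iz_i,\qquad\kappa_{ij}=\lambda_{ij}e^{\lambda_{ij}}.$$

Then $h(x_j,\lambda_{ij})=e^{-\lambda_{ij}}(1-\kappa_{ij}w_j)/(1-\lambda_{ij}u_j)$, and

$$r_{ij}:=r(x_i,\lambda_{ij})=\frac{\lambda_{ij}u_i^2}{1-\lambda_{ij}u_i}-\frac{\kappa_{ij}w_i(1+u_i)}{1-\kappa_{ij}w_i}.$$

We define rational functions $q_i$ and $F_i$ of $(u,w)$ by

$$q_i+\sum_jr_{ij}q_j=1,\qquad F_i=q_i\prod_j\frac{1-\lambda_{ij}u_j}{1-\kappa_{ij}w_j}.\tag{3}$$

They are analytic and equal to 1 at the origin. For large $\mu$, (2) says that $P_i=\nu q_i$, that is,

$$z_i=\nu e^{\Lambda_i}F_i(u,w).\tag{4}$$

Let $S$ be the symmetric matrix given by $(Sw)_i=\sum_j\kappa_{ij}(w_i+w_j)$. From (3),

$$\log F_i=-(\lambda u)_i+(Sw)_i+O(|u|^2+|w|^2).\tag{5}$$

With $t=-\log\nu$, equations (4) and (5) give

$$x_i=t-\Lambda_i+\Lambda_i/t+O(t^{-2}).\tag{6}$$

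Incidentally, (6) shows that for all large budgets a node with a smaller total meeting rate receives more bandwidth, in line with the reversal observed numerically in [1, 2].

We recall the one-variable case of Ax's theorem [10, Theorem 3]. *Let $y_1,\dots,y_d$, $d\ge1$, be real-analytic functions on an interval, linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(y_1,\dots,y_d,e^{y_1},\dots,e^{y_d})$ has transcendence degree at least $d+1$ over $\mathbb R$.*

A *relation* of a curve $x(\mu)$ is a vector $n\in\mathbb Z^M$ such that $n\cdot x(\mu)$ is constant. We denote by $V$ the affine subspace cut out by all these equations $n\cdot x=\text{const}$.

**Lemma 3 (Freeing the Variables).** Let $x(\mu)$ be a non-constant analytic curve, defined on an interval. Let $\Omega$ be a connected open subset of $V\times\mathbb R$. Let $Z:\Omega\to\mathbb R^M$ be analytic, with components algebraic over the rational functions on $V\times\mathbb R$. Assume that for each $\mu$ there is $\nu$ with $(x(\mu),\nu)\in\Omega$ and $e^{-x(\mu)}=Z(x(\mu),\nu)$. Then every polynomial that vanishes at all the points $(x(\mu),e^{-x(\mu)})$ also vanishes at $(x,Z(x,\nu))$ for all $(x,\nu)\in\Omega$.

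*Proof.* Let $d=\dim V$. Let $\mathfrak p$ be the ideal of the polynomials vanishing at all the points $(x,Z(x,\nu))$, and $\mathfrak q\supseteq\mathfrak p$ that of the polynomials vanishing at all the points $(x(\mu),e^{-x(\mu)})$. Both are prime, because analytic functions on a connected manifold form an integral domain. Since $Z$ is algebraic, $\mathbb R[x,z]/\mathfrak p$ has dimension at most $d+1$. By the definition of $V$, some $d$ coordinates of the curve are linearly independent over $\mathbb Q$ modulo constants. By Ax's theorem, $\mathbb R[x,z]/\mathfrak q$ then has dimension at least $d+1$. A strictly larger prime ideal would give a smaller dimension, so $\mathfrak p=\mathfrak q$. ∎

We apply the lemma to the optimal allocation. By the implicit function theorem, (4) with $w_j=u_jz_j$ has a unique small solution $z=Z(x,\nu)$, analytic in $(u,\nu)$ near the origin, with

$$Z_i=\nu e^{\Lambda_i}F_i(u,0)+O(\nu^2).$$

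We take $\Omega=\{x\in V:\min_ix_i>R\}\times(-\varepsilon,\varepsilon)$, with $R$ large and $\varepsilon$ small. On $\Omega$ the map $Z$ is algebraic, because it solves a rational system whose Jacobian in $z$ is invertible. Lemma 3 then applies to the tail of the curve, which by analyticity has the same relations as the curve on $(\mu_0,\infty)$. By clearing denominators, it applies to rational identities as well.

**Proposition 2.** For the optimal allocation, $V$ is the space of all the vectors that are constant on colour classes.

*Proof.* Let $n$ be a relation. By (6), $\sum_in_i=0$, $\sum_in_i\Lambda_i=0$ and $n\cdot x(\mu)=0$. Hence $V$ is a linear subspace containing the all-ones vector $\mathbf 1$. Moreover, (4) gives $\prod_iF_i^{n_i}=1$ along the curve. By Lemma 3,

$$\sum_in_i\log F_i(u,w)=0\quad\text{on }\Omega,\qquad\text{where }w_j=u_jZ_j(x,\nu).\tag{7}$$

Since $\Omega$ is stable under $x\mapsto\alpha x$ for $\alpha\ge1$, we can separate in (7) the terms of each degree in $u$ and in $\nu$.

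Put two nodes in the same class when their rates coincide along the curve, and write $x_K$ and $u_K$ for the variables of class $K$. The linear forms $x_K$ on $V$ are distinct and equal to 1 at $\mathbf 1$, so they are pairwise non-proportional. Thus, for each $m\ge1$, the functions $u_K^m$ have different poles and are linearly independent on $V$.

*First, we prove that this partition is equitable.* Let $p_a(i,K)=\sum_{k\in K}\lambda_{ik}^a$. At $w=0$, (3) becomes

$$q_i=1-\sum_{a\ge1}u_i^{a+1}\sum_j\lambda_{ij}^aq_j,\qquad\log F_i=\log q_i-\sum_{a\ge1}\frac1a\sum_Kp_a(i,K)u_K^a.\tag{8}$$

By induction on the degree, the first equation implies the following fact.

> (†) If the numbers $p_a(i,K)$ with $a<m$ depend on $i$ only through its class, then the terms of $q_i$ of degree at most $m$ are determined by these numbers and by the class of $i$.

Assume the hypothesis of (†), which is void for $m=1$, and let $i,j$ be in the same class. By (7) at $\nu=0$, $F_i(u,0)=F_j(u,0)$. By (8) and (†), the terms of degree $m$ give $\sum_K(p_m(i,K)-p_m(j,K))u_K^m=0$, so $p_m(i,K)=p_m(j,K)$. By induction this holds for all $m$. Power sums determine a multiset of given size, so the partition is equitable. By Lemma 2 it is at least as coarse as the colour partition, and therefore the two coincide.

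*Second, we prove that there are no other relations.* Averaging a relation over the classes and clearing denominators gives again a relation. It is then enough to show that a relation $n$ which is constant on classes is zero. By (5), the terms of (7) of degree one in $u$, and of degree zero and one in $\nu$, are

$$\sum_j(\lambda n)_ju_j=0,\qquad\sum_j(Sn)_je^{\Lambda_j}u_j=0.$$

The partition is equitable, so $\lambda n$, $Sn$ and $\Lambda$ are constant on classes. Hence $\lambda n=0$ and $Sn=0$. From

$$0=n\cdot Sn=\sum_{i<j}\kappa_{ij}(n_i+n_j)^2$$

we get $n_j=-n_i$ whenever $\lambda_{ij}>0$, and so $0=(\lambda n)_i=-\Lambda_in_i$. Thus $n$ is supported on the isolated nodes. These form at most one colour class, and $\sum_in_i=0$, so $n=0$. ∎

An equality $x_i=x_j$ on $\mathcal M$ extends to $(\mu_0,\infty)$ by analyticity. Proposition 2 therefore proves Proposition 1(a).

## 5 Recovery of the Profile

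In this section we prove Proposition 1(b). The "if" part follows from Lemma 2.

Conversely, assume that the allocations agree on $\mathcal M$, and use primes for the quantities related to $\lambda'$. The equalities $\partial_iC'(x(\mu))=\partial_jC'(x(\mu))$ hold on $\mathcal M$, and then on $(\mu_0,\infty)$. Thus the allocations agree for all large $\mu$, and by part (a) the two networks have the same colour classes. If there is only one class, we are done. Assume that there are at least two.

By (4), the quantity $e^{\Lambda_i-\Lambda_j}F_i/F_j$ is the same for both networks along the curve. We apply Lemma 3 and Proposition 2, and set $\nu=0$. Letting $u\to0$ shows that the constant factors agree. Hence, for all classes $I,J$,

$$\frac{F_I(u,0)}{F_J(u,0)}=\frac{F'_I(u,0)}{F'_J(u,0)}\tag{9}$$

as rational functions of *independent* variables $u_K$, one for each class. From now on $w=0$.

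Suppose that the profiles differ, and let $m$ be the smallest index for which some $p_m(I,K)\ne p'_m(I,K)$. By (8) and (†), the terms of degree $m$ in the logarithm of (9) show that $p_m(I,K)-p'_m(I,K)$ does not depend on $I$. Both matrices are symmetric, so $|I|\,p_m(I,K)=|K|\,p_m(K,I)$, and likewise for $p'_m$. It follows that

$$p_m(I,K)-p'_m(I,K)=\sigma|K|\quad\text{for all }I,K,\tag{10}$$

with $\sigma\neq0$. Exchanging the networks if needed, we take $\sigma>0$. In particular, every block of $\lambda$ contains a positive rate.

Define

$$\beta_{IK}(s)=\sum_{\ell\in\text{block }(I,K)}\frac{\ell s^2}{1-\ell s},\qquad g_K=\frac{\sum_L\beta_{KL}}{1+\beta_{KK}}.$$

System (3) reads $q_I+\sum_K\beta_{IK}(u_I)q_K=1$. If all the variables but $u_K$ vanish, its solution is $q_K=1-g_K(u_K)$ and $q_L=1$ for $L\ne K$. By (10),

$$g_K(s)=\Lambda_Ks^2+O(s^3),\qquad g_K(s)-g'_K(s)=\sigma Ms^{m+1}+O(s^{m+2}).\tag{11}$$

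Each $F_I/q_I$ is a product of functions of one variable. By (9), the series $\log(q_I/q_J)$ and $\log(q'_I/q'_J)$ then have the same *mixed terms*, i.e., terms involving at least two variables. We show that this contradicts (11).

*Three or more classes.* Take distinct classes $I,J,K$, and set all the variables but $u_I$ and $u_K$ to zero. Then $q_J=1$, and the coefficient of $u_I^2$ in $\log q_I$ is $-\Lambda_I+p_1(I,K)g_K(u_K)$. Therefore

$$p_1(I,K)\,g_K=p'_1(I,K)\,g'_K.$$

If $m=1$, this is impossible because $p_1(I,K)\Lambda_K>p'_1(I,K)\Lambda'_K$. If $m\ge2$, then $p_1(I,K)=p'_1(I,K)>0$, so $g_K=g'_K$, against (11).

*Two classes.* Write $s=u_I$ and $v=u_J$. By Cramer's rule,

$$Q(s,v):=\frac{q_I}{q_J}=\frac{1+\beta_{JJ}(v)-\beta_{IJ}(s)}{1+\beta_{II}(s)-\beta_{JI}(v)}.$$

Equality of the mixed terms means that the rational function $T=Q(s,v)/(Q(s,0)Q(0,v))$ is the same for both networks.

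As $v\to\infty$, the ratio $-\beta_{JK}(v)/v$ tends to the number of positive rates in block $(J,K)$. Hence, if both blocks $(J,J)$ and $(J,I)$ contain a positive rate, $Q(s,v)$ tends to a non-zero constant independent of $s$, and

$$\lim_{v\to\infty}T(s,v)=\frac1{Q(s,0)}=\frac1{1-g_I(s)}.\tag{12}$$

This applies to $\lambda$, for either naming of the classes, and it shows that $T\not\equiv1$.

If the off-diagonal blocks of $\lambda'$ were zero, or if both its diagonal blocks were zero, then $Q'$ would be a product of functions of one variable, and $T'\equiv1$. We can therefore name the classes so that (12) applies to $\lambda'$ too. Then $g_I=g'_I$, against (11). This completes the proof of Proposition 1. ∎

## 6 Finitely Many Budgets

A network has $N=M(M-1)/2$ unknown rates, and each allocation provides $M-1$ numbers. We now show that this count is essentially exact. "Almost every" refers to Lebesgue measure.

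**Proposition 3 (Number of Budgets).** Let $M\ge3$ and $k=\lceil M/2\rceil$. For a fixed list of budgets, let $\Theta$ map a network to the list of its optimal allocations.

(a) With fewer than $k$ budgets, $\Theta$ is not injective on any non-empty open set of networks.

(b) Let the rates $\lambda_{ij}$, $i<j$, be positive and pairwise distinct. For almost every choice of $k$ budgets above $\mu_0(\lambda)$, the differential of $\Theta$ at $\lambda$ is injective. In particular, $\|\lambda'-\lambda\|=O(\|\Theta(\lambda')-\Theta(\lambda)\|)$ for $\lambda'$ near $\lambda$.

(c) For almost every $(\lambda,\mu_1,\dots,\mu_{k+1})$ with all the budgets above $\mu_0(\lambda)$, no other network has the same $k+1$ allocations.

*Proof.* (a) The map $\Theta$ is continuous and takes values in an affine space of dimension at most $(k-1)(M-1)<N$. The claim follows from invariance of domain.

(b) See Appendix B.

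(c) Fix $\mu_1,\dots,\mu_k$. Let $O$ be the set of networks whose $k$ allocations have positive coordinates, so that $\Theta$ is analytic on $O$. For each projection $\pi$ onto $N$ coordinates, let $E_\pi\subset\mathbb R^N$ consist of the critical values of $\pi\Theta$ on $O$ and of its values at the networks of $O$ with some zero off-diagonal rate. By Sard's theorem, $E_\pi$ is a null set.

Call $\lambda\in O$ *good* if $\pi\Theta(\lambda)\notin E_\pi$ for some $\pi$. Around a network with positive rates at which the differential of $\Theta$ is injective, some $\pi\Theta$ is a diffeomorphism. Thus almost all such networks are good.

Let $\lambda$ be good. Every $\lambda'$ with $\Theta(\lambda')=\Theta(\lambda)$ lies in $O$, has positive rates and is not a critical point of $\pi\Theta$. These networks are then isolated, and hence countably many. If moreover the rates of $\lambda$ are distinct, its colour classes are singletons. By Proposition 1, each such $\lambda'\ne\lambda$ shares the allocation of $\lambda$ for only countably many $\mu_{k+1}>\mu_0(\lambda)$.

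The exceptional set in (c) is the projection of a locally closed set, so it is measurable. By (b) and Fubini's theorem, it is null. ∎

## 7 Extension to Flooding and Private Utilities

In the protocol of [2], which we call *flooding*, the fresher copy is passed on at every meeting, with no limit on the number of hops. The content of node $i$ is then too old with probability

$$P_i(x)=\mathrm E\exp\Big(-\int_0^1\sum_{j\in B_i(s)}x_j\,ds\Big).\tag{13}$$

Here $B_i(s)$ is the set of nodes from which a copy held $s$ time units ago can have reached $i$. It is a Markov chain that starts from $\{i\}$ and jumps from $U$ to $U\cup\{j\}$ at rate $\sum_{l\in U}\lambda_{jl}$.

We also let node $i$ give a private value $c_i>0$ to fresh content, so that the cost in Problem 1 becomes $C=\sum_ic_iP_i$. Neither change protects a typical network.

**Proposition 4.** Consider either the two-hop protocol or flooding. Assume that the matrix $\lambda$ is non-singular and that $\Lambda_1,\dots,\Lambda_M$ are distinct, as is the case for almost every network when $M\ge3$. Then there is $\bar\mu=\bar\mu(\lambda,c)$ with the following property. If $(\lambda',c')$ has the same optimal allocations as $(\lambda,c)$ on a non-empty open interval of budgets above $\bar\mu$, then $\lambda'=\lambda$ and $c'$ is proportional to $c$.

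*Proof.* See Appendix C. ∎

## 8 Conclusions

In this report we studied what the exact optimal allocation discloses about a DTN at large budgets. In the two-hop model it discloses precisely the profile, unless the network is regular, and for $M\ge3$ about $M/2$ generic budgets disclose almost every network entirely. This does not depend on the algorithm used to compute the allocation. Three problems remain open: an exact characterization under flooding, the case of small budgets, and the precision needed for reconstruction beyond the local bound of Proposition 3(b).

## A Proof of Lemma 1

By (1), we can write

$$P_i=e^{-x_i}\,\mathrm E\exp\Big(-\sum_{j\ne i}x_jY_{ij}\Big),\tag{14}$$

where the random variables $Y_{ij}\in[0,1]$, $j\neq i$, are all zero with probability $e^{-\Lambda_i}$. Hence $e^{-x_i-\Lambda_i}\le P_i\le e^{-x_i}$, and the Hessian of $C$ dominates $\mathrm{diag}(e^{-x_i-\Lambda_i})$. This gives uniqueness, and continuity follows by compactness. Since $h$ is entire, the implicit function theorem applied to (2) and to $\sum_ix_i=\mu$ gives analyticity wherever the solution is positive.

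Let $\mu>\mu_0$ and let $x_l\ge\mu/M$ be the largest rate. By (1), $r(s,\ell)\le\ell/(s-\ell)^2$ for $s>\ell$, so

$$\sum_jr(x_l,\lambda_{lj})\le\frac{\Lambda^*}{(\Lambda^*+1)^2}\le\frac14.$$

By (2), every $P_j\le\nu$, and then $\nu\le e^{-x_l}+\nu/4$. Thus $e^{-x_i-\Lambda_i}\le\nu\le\frac43e^{-\mu/M}$, and $x_i\ge\mu/M-\Lambda^*-\log\frac43>0$ for all $i$. ∎

## B Proof of Proposition 3(b)

The minors of the differential of $\Theta$ are analytic in the budgets on $(\mu_0,\infty)^k$. It is then enough to exclude that the differential is non-injective for all the choices of budgets. Suppose that this is the case.

Let $G_i(u,w)$ be the differential of $\Lambda_i+\log F_i(u,w)$ with respect to $\lambda$, at fixed $(u,w)$. It is a linear form on $\mathbb R^N$ whose coefficients are rational in $(u,w)$. By (4), for large $\mu$ the quantity $x_i+\Lambda_i+\log F_i$ does not depend on $i$. If a perturbation $\delta$ of $\lambda$ leaves $x(\mu)$ unchanged to first order, we thus have $(G_i-G_j)\delta=0$ for all $i,j$.

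Consequently, the forms $G_i-G_j$, evaluated at any $k$ points of the tail of the curve, span a space of dimension less than $N$. This amounts to the vanishing of some minors. The colour classes are singletons, so $V=\mathbb R^M$. We apply Lemma 3 to one budget at a time and set $\nu=0$. The same rank deficiency then holds with $w=0$ and with any $k$ vectors $u$ at which the forms are defined. We construct $k$ vectors for which it fails.

Take a Hamiltonian path of the complete graph, and relabel its nodes as $1,\dots,M$, with indices modulo $M$. Let $\epsilon_j=x_j-\lambda_{j,j+1}$ be small and non-zero. At $w=0$, system (3) reads

$$q_j+\sum_{l\ne j}\frac{\lambda_{jl}}{x_j(x_j-\lambda_{jl})}\,q_l=1.$$

Substitute $q_{j+1}=\epsilon_jy_j$. Since the rates are positive and distinct, the system for $y$ has coefficients analytic in $(x,\lambda)$ near $\epsilon=0$, where it reduces to $y_j=1$. In the product $\prod_l(1-\lambda_{j+1,l}/x_l)$, only the factor $l=j$ vanishes at $\epsilon=0$, and it equals $\epsilon_j/x_j$. Hence $F_{j+1}$ is $\epsilon_j^2$ times a non-vanishing analytic function of $(x,\lambda)$, and

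$$G_{j+1}\delta=-2\delta_{j,j+1}/\epsilon_j+O(\|\delta\|).$$

Fix $\epsilon_M$, and let $\epsilon_1=\dots=\epsilon_{M-1}=\eta\to0$. Then, for $j=1,\dots,M-1$, the form $-\frac\eta2(G_{j+1}-G_1)$ tends to the coordinate form $\delta\mapsto\delta_{j,j+1}$.

Finally, $k$ Hamiltonian paths cover all the pairs of nodes, by Walecki's classical construction. Indeed, the zigzag $a,a+1,a-1,a+2,a-2,\dots$ in $\mathbb Z_M$ consists of the pairs with sum $2a$ or $2a+1$, and we can take $a=0,\dots,k-1$. Choosing one vector $u$ for each path, we obtain in the span $N$ forms that tend to the $N$ coordinate forms. They are independent for small $\eta$, a contradiction. ∎

## C Proof of Proposition 4

Representation (14) holds for both protocols. It gives strict convexity, $c_iP_i\le\nu$ at the optimum, and $-\partial_lP_i\le e^{-x_i}/x_l\le e^{\Lambda_i}P_i/x_l$ for $i\ne l$. If $x_l$ is the largest rate, then

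$$\nu\le c_le^{-x_l}+\frac{\nu}{x_l}\sum_ie^{\Lambda_i}.$$

For large $\mu$ we obtain $c_ie^{-x_i-\Lambda_i}\le\nu\le2c_le^{-x_l}$. Thus all the rates tend to infinity, $\nu\to0$, and $x(\mu)$ is positive and analytic above some $\bar\mu$.

For flooding, let $\theta(U)$ be $\sum_{j\in U}x_j$ plus the total jump rate out of $U$. We split (13) according to the sequence $\{i\}=U_0\subset\dots\subset U_m$ of the sets visited by time 1. By the formula for a convolution of exponentials, a sequence contributes the product of its jump rates times

$$\sum_{a=0}^me^{-\theta(U_a)}\prod_{b\ne a}\frac1{\theta(U_b)-\theta(U_a)}.$$

Up to sign, each denominator is a non-empty sum of rates $x_j$ plus a constant. From this formula for flooding, and from (1) for two hops, $P_i$ is a polynomial in $z$ with no constant term and with coefficients rational in $x$. On $(R,\infty)^M$, with $R$ large, its linear part is $z_ie^{-\Lambda_i}\rho_i(x)$, where

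$$\rho_i=1+(\lambda u)_i+O(|u|^2),\qquad\nabla\rho_i=O(|u|^2).$$

Its other coefficients, and their derivatives, are $O(|u|)$.

It follows that $-\nabla C=H(x,z)$, where $H$ is a polynomial in $z$ with no constant term. Its linear part is $L(x)z$, with $L=\mathrm{diag}(c_ie^{-\Lambda_i}\rho_i)+O(|u|^2)$, and its other coefficients are $O(|u|)$. For large $R$, the map $H(x,\cdot)$ is uniformly $C^1$-close on $[-1,1]^M$ to a fixed invertible linear map. So, for small $\nu$, the equation $H(x,z)=\nu\mathbf 1$ has a unique solution $Z(x,\nu)$ in this cube. It satisfies the assumptions of Lemma 3, and

$$Z=\nu L^{-1}\mathbf 1+O(\nu^2),\qquad\log(L^{-1}\mathbf 1)_i=\Lambda_i-\log c_i-(\lambda u)_i+O(|u|^2).\tag{15}$$

In particular, (6) holds with the additional term $\log c_i$. Every relation $n$ is therefore orthogonal to $\mathbf 1$ and to $\Lambda$, and the direction space $W$ of $V$ contains these two vectors. As the $\Lambda_i$ are distinct, the coordinates are pairwise non-proportional on $W$.

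By Lemma 3, $\prod_iZ_i^{n_i}$ is constant for $x\in V\cap(R,\infty)^M$ and small $\nu>0$. Letting $\nu\to0$, we see that $\sum_in_i\log(L^{-1}\mathbf 1)_i$ is constant there. Take $x=x^0+\alpha\xi$, with $x^0\in V$, with $\xi\in W$ positive, and with $\alpha\to\infty$. By (15), the term in $1/\alpha$ gives $\sum_j(\lambda n)_j/\xi_j=0$. The functions $1/\xi_j$ are linearly independent on $W$, so $\lambda n=0$ and $n=0$. Hence $V=\mathbb R^M$.

Now let $(\lambda',c')$ have the same allocations on an open interval above $\bar\mu$. By analyticity, $H'_i=H'_j$ along the tail of the curve, for all $i,j$. By Lemma 3, with $R$ enlarged if needed, this holds at all the points $(x,Z(x,\nu))$. To first order in $\nu$, it says that $L^{-1}\mathbf 1$ is proportional to $L'^{-1}\mathbf 1$ for all $x\in(R,\infty)^M$.

By (15), $((\lambda-\lambda')u)_i$ is then independent of $i$ for every positive $u$. Each column of $\lambda-\lambda'$ is thus constant, and its diagonal entry is zero, so $\lambda'=\lambda$. The constant terms in (15) show that $c'$ is proportional to $c$. ∎
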